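# How Well Can a Few Function Values per Step Follow a Gradient? Tight Bounds at Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The JAGUAR estimator of Veprikov, Bogdanov, Minashkin and Beznosikov follows the gradient of an $L$-smooth function on $\mathbb R^d$ along a path with steps of length at most $\nu$. With two exact function values per step, its error is $O(Ld\nu)$. We find the best possible error for this task at every fixed order of smoothness.

If the $p$-th derivative is $L_p$-Lipschitz, $d$ is large and the steps are small, the optimal worst-case error with $O(1)$ exact values per step is
$$\Theta_p\big(L_p\,d^{p(p+1)/2}\,\nu^p\big).$$
A product formula covers larger steps. The upper bound is online and uses one value per step after a warm-up of $O_p(d^p)$ values. The lower bound holds for convex functions, for every horizon between $d^p$ and $e^d$, and for randomized estimators that know the whole path in advance. Small bounded noise adds one term, which we determine up to a logarithm.

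For $p\ge2$, the new estimator removes the factor $d$ from the $1/N$ term of the Frank–Wolfe rate. We show that JAGUAR, with its published step sizes, keeps this factor even on quadratics. When only $L_p$ is prescribed and $p\ge2$, the lower bound also holds along trajectories of Frank–Wolfe itself.

***Keywords:*** zero-order optimization, gradient estimation, lower bounds, Frank–Wolfe methods.

## 1 Introduction

A finite-difference gradient in $\mathbb R^d$ costs at least $d$ function values. Veprikov et al. [1] spread this cost over the iterations of an optimization method. Their estimator, JAGUAR, stores one finite difference per coordinate and refreshes one random coordinate at each step. It can be placed inside any iterative scheme. Suppose that the scheme moves by at most $\nu$ per step and the values have error at most $\Delta$. Then their analysis gives a root-mean-square gradient error of
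$$O\big(Ld\nu+\sqrt{dL\Delta}\big).\tag{1}$$
For Frank–Wolfe (FW) on a set of diameter $D$, the first term leads to the rate $dLD^2/N$.

That term is the cost of using old information. Higher smoothness should reduce it, because old information can be extrapolated. Along a straight line, polynomial extrapolation from $p$ earlier gradients has error $O_p(L_p(d\nu)^p)$. FW, however, changes direction whenever its linear oracle returns a new vertex. This leads to three questions.

- *Can any estimator with $O(1)$ values per step improve the term $Ld\nu$?*
- *How much does higher smoothness help on an arbitrary path? Is $(d\nu)^p$ attainable?*
- *What do the answers imply for FW?*

### 1.1 Our contributions

- **The optimal error.** For fixed $p$ and large $d$, we prove upper and lower bounds that match up to constants depending on $p$ (Theorems 1 and 2). For small steps, the dimension factor is $d\cdot d^2\cdots d^p$, so $(d\nu)^p$ is unattainable for $p\ge2$. The lower bound covers horizons $d^p\le N\le e^d$. The noise term is matched up to a power of $\log N$, for noise below an explicit level.

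- **When JAGUAR is optimal.** Under the smoothness assumption of [1], the term $Ld\nu$ cannot be improved. An $L_2$-Lipschitz Hessian starts to help only at steps of order $L/(L_2d^2)$.

- **Analytic functions.** Suppose the values are exact and the ratio of the analyticity radius to the step is $d^\lambda$, where $\lambda\to\infty$ and $\lambda=d^{o(1)}$. Then the optimal normalized error is $d^{-(1/2+o(1))\lambda^2}$ (Theorem 3).

- **Frank–Wolfe.** For $p\ge2$, one value per iteration gives a dimension-free $1/N$ term after the warm-up (Theorem 4). The rate $d/N$ is tight for the algorithm of [1] (Proposition 1). If the Lipschitz constant of the gradient is unrestricted and $p\ge2$, our gradient error is optimal along FW's own trajectories (Theorem 5).

### 1.2 Related work

JAGUAR builds on the coordinate memory of SEGA [2]. Reusing an old Hessian for many steps is analyzed by Doikov, Chayti and Jaggi [3], and with finite differences by Doikov and Grapiglia [4]. Two recent methods are closest to our estimator. Kabgani [5] rebuilds the two highest derivative tensors at different rates and uses the higher one to transport the lower one. Zhou, Sugiyama and Suzuki [6] reuse a local polynomial model with corrections of lower degree.

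Our estimator applies this multi-rate idea to every order. It joins the levels by classical Abel–Gontcharoff interpolation [7] and takes differences in random orthonormal frames, as in [8]. The main new result is that this hierarchy is optimal. We know of no earlier lower bound of this kind. Exact-value lower bounds such as [9] concern finding one stationary point, where the method chooses its own path.

Our lower bound combines a tree-shaped path with three standard tools: Gaussian priors against randomized linear measurements [10], the net bound for random tensors [11], and the hiding of a direction under bounded noise [12, 13, 14].

**Table 1.** Gradient error with $O(1)$ values per step, up to constants depending on $p$. The last two rows show the small-step regime.

| Result | Lipschitz derivative | Motion term | Noise term |
|---|---|---|---|
| JAGUAR [1], upper bound | first | $Ld\nu$ | $(dL\Delta)^{1/2}$ |
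| Theorem 1, upper bound | $p$-th | $L_pd^{p(p+1)/2}\nu^p$ | $L_p^{1/(p+1)}(\Delta\sqrt d)^{p/(p+1)}$ |
| Theorem 2, lower bound | $p$-th | $L_pd^{p(p+1)/2}\nu^p$ | $L_p^{1/(p+1)}(\Delta\sqrt{d/\log N})^{p/(p+1)}$ |

## 2 Main results

Throughout, $d\ge2$. Vectors carry the Euclidean norm and multilinear forms carry the operator norm. The positive constants $c_p,C_p$ depend only on $p$ and may change between occurrences.

**Assumption 1 (Smoothness of order $p$).** There are $L,R>0$ such that, for $j=1,\dots,p$, the derivative $\nabla^jf$ is $L_j$-Lipschitz on $\mathbb R^d$, where $L_j:=L/R^{j-1}$.

For $p=1$ this is $L$-smoothness, and $R$ may be taken arbitrarily large.

**Assumption 2 (Bounded noise).** A call at $x\in\mathbb R^d$ returns $f_\delta(x)=f(x)+\delta(x)$, where $|\delta(x)|\le\Delta$.

A *$\nu$-path* is a sequence with $\|x^{k+1}-x^k\|\le\nu$. An estimator returns vectors $h^k$, and its error at step $k$ is
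$$\mathrm{err}_k:=\big(\mathbb E\|h^k-\nabla f(x^k)\|^2\big)^{1/2}.$$
We count only oracle calls. The results are expressed through
$$\Psi_p(\nu):=\min_{1\le q\le p}L_q\,d^{q(q+1)/2}\nu^q=Ld\nu\prod_{j=2}^p\min\Big\{1,\frac{d^j\nu}{R}\Big\}\tag{2}$$
and
$$\Phi_p(t):=L_p^{1/(p+1)}\,t^{p/(p+1)}.$$

### 2.1 The CASCADE gradient approximation

We first describe how to measure one derivative. For $0\le a\le p$, let $w^{(a)}_{-p},\dots,w^{(a)}_p$ be the unique weights such that
$$\sum_{t=-p}^p w_t^{(a)}\pi(t)=\pi^{(a)}(0)$$
for all polynomials $\pi$ of degree at most $2p$. By uniqueness, $w^{(a)}_{-t}=(-1)^aw^{(a)}_t$, and $w^{(0)}$ is supported at $0$.

Fix a point $y$ and a radius $\tau>0$, and draw a uniformly random orthogonal matrix $U$. For each multi-index $\alpha$ with $|\alpha|=j\le p$, compute
$$\tau^{-j}\sum_{\kappa\in\{-p,\dots,p\}^d}\Big(\prod_{i=1}^dw^{(\alpha_i)}_{\kappa_i}\Big)f_\delta(y+\tau U\kappa).\tag{3}$$
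Take these numbers as the entries of a symmetric $j$-linear form in the basis formed by the columns of $U$. We call this form the *table of order $j$ with anchor $y$*. Each sum has at most $(2p+1)^j$ nonzero weights. Hence the table costs a fixed number $n_j\le(3pd)^j$ of calls.

**Algorithm 1: CASCADE**

> **Input:** the order $p$, the number of levels $q\le p$, and $\tau>0$.
>
> **Warm-up.** For $j=1,\dots,q$, set $y_j=x^0$ and measure the table $T_j$ of order $j$ there.
>
> **At step $k=0,1,2,\dots$**, after receiving $x^k$:
>
> 1. If $k\ge1$, serve the level $j\equiv k\pmod q$. If it has no unfinished table, start one with anchor $x^k$ and a fresh $U$. Make the next single call for this table. If the table is now complete, store it and its anchor as $(T_j,y_j)$.
> 2. Set $P_{q+1}=0$. For $j=q,\dots,1$, set
> $$P_j(x)=P_{j+1}(x)+\tfrac1{j!}\big(T_j-\nabla^jP_{j+1}(y_j)\big)[x-y_j]^j.$$
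> 3. Return $h^k=\nabla P_1(x^k)$.

A level starts a new table every $qn_j$ steps, and keeps each table until the next one is complete. The stored anchor $y_j$ is therefore an iterate of age at most
$$W_j:=2p\,(3pd)^j.\tag{4}$$
The next lemma shows that the distances to the anchors multiply.

**Lemma 1.** *Let $\nabla^qf$ be $L_q$-Lipschitz. Suppose that at step $k$ we have $\|x^k-y_j\|\le\rho_j$, where $\rho_1\le\dots\le\rho_q$. Then*
$$\|h^k-\nabla f(x^k)\|\le L_q\prod_{j=1}^q(2\rho_j)+\sum_{j=1}^q\|T_j-\nabla^jf(y_j)\|\prod_{i<j}(2\rho_i).$$

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold with $0<\sqrt d\,\Delta\le LR^2$. Run Algorithm 1 with a $q$ that attains the minimum in (2) and with $\tau=(\sqrt d\,\Delta/L_p)^{1/(p+1)}$. Then, on every $\nu$-path and at every step,*
$$\mathrm{err}_k\le C_p\big(\Psi_p(\nu)+\Phi_p(\sqrt d\,\Delta)\big).$$
*The path may depend on the earlier outputs. The algorithm makes at most $2(3pd)^q$ warm-up calls and then one call per step.*

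The proofs are in Appendix B.

**Discussion.** For an exact oracle, any $\Delta>0$ is a valid bound, so the second term can be made negligible. With $m$ calls per step, we split each step into $m$ equal parts and obtain $\Psi_p(\nu/m)$. For $p=1$, the theorem recovers the first term of (1), and the random frame reduces the second by a factor $d^{1/4}$. The algorithm stores $O_p(d^q+d^2)$ numbers.

### 2.2 The lower bound

We allow the estimator much more than Algorithm 1 uses. An *offline estimator* receives the whole path $x^0,\dots,x^N$. It makes adaptive randomized calls anywhere in $\mathbb R^d$, subject only to a total budget. It returns all the vectors $h^k$ at the end.

**Theorem 2 (Lower bound).** *Let $p,m\ge1$ be integers and let $L,R,\nu>0$. Suppose that*
$$d\ge C_pm,\qquad d^p\le N\le e^d,\qquad 0\le\sqrt d\,\Delta\le LR^2.$$
*There is a $\nu$-path $x^0=0,x^1,\dots,x^N$ with the following property. For every offline estimator with at most $mN$ calls, there are a convex $f$ and an oracle satisfying Assumptions 1 and 2 for which*
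$$\max_{k\le N}\mathrm{err}_k\ge c_p\Big(\Psi_p(\nu/m)+\Phi_p\big(\Delta\sqrt{d/\log N}\big)\Big).$$

The proof is in Appendix C.

**Discussion.** Once $N$ exceeds the length of the warm-up, Algorithm 1 makes at most $2N$ calls. Thus $\Psi_p$ is the optimal exact-value error up to constants. Adaptive queries, uneven use of the budget and knowledge of the future cannot improve its order.

Formula (2) describes a sequence of thresholds. The term $Ld\nu$ of JAGUAR is optimal for $\nu\ge R/d^2$. For $j\ge2$, the derivative of order $j$ starts to help at $\nu=R/d^j$. For $\nu\le R/d^p$, the optimal error is $L_pd^{p(p+1)/2}\nu^p$.

The hard path explains the exponent. It walks around a tree with branching factor of order $d$, whose edges have lengths of order $d^{p-1}\nu,\dots,d^2\nu,d\nu$. The walk takes a small multiple of $d^p$ steps. The gradients at the leaves contain all the entries of a random tensor of order $p$, multiplied by the product of the edge lengths. The budget is too small to learn that tensor.

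### 2.3 Analytic functions

**Assumption 3 (Analyticity).** For all $j\ge2$ and all $x$, we have $\|\nabla^jf(x)\|\le j!\,L/(2R^{j-2})$.

The logistic regression objective used in [1] satisfies this for suitable $L$ and $R$.

**Theorem 3 (Analytic case).** *Let the oracle be exact, fix $m\ge1$, and write $R/\nu=d^\lambda$. Let $d\to\infty$ with $\lambda\to\infty$ and $\log\lambda=o(\log d)$.*

1. *Under Assumption 3, Algorithm 1 with $q=p=\lceil\lambda\rceil$ and sufficiently small $\tau$ satisfies, on every $\nu$-path,*
$$\mathrm{err}_k\le LR\,d^{-(1/2-o(1))\lambda^2}.$$
*Its warm-up takes $d^{(1+o(1))\lambda}$ calls at most.*
2. *If $d^{2\lambda+1}\le N\le e^d$, there is a $\nu$-path on which every offline estimator with $mN$ calls has*
$$\max_{k\le N}\mathrm{err}_k\ge LR\,d^{-(1/2+o(1))\lambda^2}$$
*for some convex $f$ satisfying Assumption 3.*

The proof is in Appendix C.3.

**Discussion.** In this range the optimal error is
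$$LR\exp\Big(-(1+o(1))\frac{\log^2(R/\nu)}{2\log d}\Big).$$
It decays faster than any fixed power of $\nu/R$, but only quasi-polynomially.

### 2.4 Frank–Wolfe via CASCADE

Let $Q$ be a compact convex set of diameter at most $D$, let $x^0\in Q$, and put $f^*=\min_Qf$. We study the iteration
$$s^k\in\arg\min_{s\in Q}\langle h^k,s\rangle,\qquad x^{k+1}=x^k+\gamma_k(s^k-x^k).\tag{5}$$
As with JAGUAR, the finite differences may call the oracle outside $Q$.

**Theorem 4 (Convergence rate).** *Let $f$ be convex, and let Assumptions 1 and 2 hold with $\Delta>0$. Run (5) with $\gamma_k=(p+1)/(k+p+2)$. Take $h^k$ from Algorithm 1 with $q=p$ and $\tau=(\sqrt d\,\Delta/L_p)^{1/(p+1)}$. Then*
$$\mathrm{err}_k\le C_p\Big(\frac{L_pD^p\,d^{p(p+1)/2}}{(k+1)^p}+\Phi_p(\sqrt d\,\Delta)\Big),\tag{6}$$
*and, for $N\ge1$,*
$$\mathbb Ef(x^N)-f^*\le C_p\Big(\frac{LD^2}{N}+\frac{L_pD^{p+1}d^{p(p+1)/2}}{N^p}+\frac{f(x^0)-f^*}{N^{p+1}}+D\,\Phi_p(\sqrt d\,\Delta)\Big).$$
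*The only smoothness used in (6) is that $\nabla^pf$ is $L_p$-Lipschitz.*

For $p=2$, the second term of the rate is at most the first once $N\ge d^3D/R$. No sharper analysis of JAGUAR can give this improvement.

**Proposition 1 (The rate of FW via JAGUAR is tight).** *Let $d\ge24$ and $N\ge1$. There are a convex quadratic with $L=1$, depending on $d$ and $N$, and a triangle $Q\subset\mathbb R^d$ with $D=2$, with the following property. Run Algorithm 3 of [1] from a suitable vertex, with exact values, its step sizes $\gamma_k=4/(k+8d)$, and a fixed rule for choosing among optimal vertices. Then*
$$\mathbb Ef(x^N)-f^*\ge\frac{d}{300(N+d)}.$$

One might hope that FW never produces the hard path of Theorem 2. In fact, a suitable polytope forces it to.

**Theorem 5 (Lower bound inside FW).** *Let $p\ge2$, $m\ge1$, $d\ge C_pm$ and $d^p\le N\le e^{d-2}$. Fix step sizes with $1/(2N)\le\gamma_k<1$ for $k<2N$. Consider any estimator that supplies $h^0,\dots,h^{2N}$ to (5) using at most $mN$ exact calls in total.*

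*Suppose it guarantees $\mathrm{err}_k\le\varepsilon_k<\infty$ for all $k\le2N$, uniformly over*

- *all polytopes of diameter at most $D$ and all starting points in them;*
- *all convex $f$ with $L_p$-Lipschitz $\nabla^pf$ and a Lipschitz gradient, the latter with an arbitrary constant.*

*Then*
$$\max_{N\le k\le2N}\varepsilon_k\ge c_p\,L_p\,d^{p(p+1)/2}\Big(\frac{D}{mN}\Big)^p.$$

The three results are proved in Appendix D.

**Discussion.** The step sizes of Theorem 4 and those of [1] both satisfy the condition of Theorem 5. Hence the first term of (6) is the best possible bound that depends on $f$ only through $L_p$.

Theorem 5 concerns the accuracy of the gradient. It is not a lower bound for convex minimization, and we do not claim that Theorem 4 is optimal among all projection-free methods. Conditional gradient sliding [15] changes the outer iteration and needs only $O(\sqrt{LD^2/\varepsilon})$ gradients. Our results address the approach of [1], in which the iteration is kept and its gradient is replaced.

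## 3 Conclusion

For $L$-smooth functions, JAGUAR has the optimal dependence on the motion of the iterates. With smoothness of order $p$, each derivative order $j=2,\dots,p$ improves the optimal error by the factor $\min\{1,d^j\nu/R\}$, up to constants. Refreshing each derivative at its own rate attains this bound. We have treated exact and bounded-noise oracles. The corresponding law for stochastic one-point feedback is left open.

# Supplementary Material

## A Auxiliary Lemmas and Facts

### A.1 Poincaré inequality on the sphere

If $e$ is uniform on the unit sphere of $\mathbb R^d$ and $\psi$ is $K$-Lipschitz on that sphere, then $\operatorname{Var}\psi(e)\le K^2/(d-1)$.

### A.2 Cauchy estimates

Let $G$ be entire on $\mathbb C^d$ and real on $\mathbb R^d$. Suppose $|G(z)|\le H$ whenever $\|\operatorname{Im}z\|\le1$. Then $\|\nabla^jG(x)\|\le j!\,H$ for all real $x$ and all $j$.

To see this, apply Cauchy's estimate to $\zeta\mapsto G(x+\zeta v)$ for a real unit vector $v$. By Banach's theorem [16], the norm of a symmetric form $T$ on a Euclidean space equals $\sup_{\|v\|=1}|T[v]^j|$.

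### A.3 Norm of a Gaussian tensor

Let $T$ be an $s$-linear form on $\mathbb R^n$ with independent standard Gaussian entries, where $sn\le d$. Then
$$\mathbb P\big(\|T\|>6\sqrt{sd}\big)\le2e^{-2d}.$$

Indeed, the unit sphere has a $1/(2s)$-net with at most $(5s)^n$ points. The norm of $T$ is at most twice its largest absolute value on $s$-tuples from the net. That value exceeds $\sqrt{8sd}$ with probability at most $2(5s)^de^{-4sd}\le2e^{-2d}$.

### A.4 Adaptive linear measurements

Let $X$ be standard Gaussian in $\mathbb R^M$, with $M\ge16$. Let $\widehat X$ be computed from at most $M/4$ adaptive randomized linear measurements of $X$. Then
$$\mathbb P\big(\|\widehat X-X\|^2\le M/4\big)\le e^{-2}.$$

To prove this, condition on the internal randomness and the answers. By induction on the measurements, $X$ is conditionally Gaussian, and its covariance is the projector onto the orthogonal complement of the measured vectors. This complement has dimension at least $3M/4$. A Gaussian $Y$ with variance one and any mean satisfies $\mathbb Ee^{-Y^2/2}\le2^{-1/2}$. By Markov's inequality, the probability is at most $e^{M/8}2^{-3M/8}\le e^{-2}$.

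## B Proofs for the CASCADE approximation

### B.1 Proof of Lemma 1

The term added to $P_{j+1}$ makes $\nabla^jP_j(y_j)=T_j$. It does not change derivatives of order above $j$. Hence $\nabla^jP_1(y_j)=T_j$ for every $j\le q$.

Put $E=f-P_1$, $\rho_0=0$, and
$$e_j=\sup_{\|x-x^k\|\le\rho_{j-1}}\|\nabla^jE(x)\|\quad(j\le q),\qquad e_{q+1}=L_q.$$
On the ball of radius $\rho_j$ about $x^k$, the map $\nabla^jE$ is $e_{j+1}$-Lipschitz. For $j=q$ this holds because $\nabla^qP_1$ is constant. The ball contains $y_j$ and every point in the supremum defining $e_j$. Therefore
$$e_j\le\|T_j-\nabla^jf(y_j)\|+2\rho_je_{j+1}.$$
Since $e_1=\|h^k-\nabla f(x^k)\|$, unrolling this inequality gives the claim. ∎

### B.2 Accuracy of one table

**Lemma 2.** *Let $\nabla^pf$ be $L_p$-Lipschitz and let Assumption 2 hold. The table $T$ of order $j\le p$ with anchor $y$ satisfies*
$$\big(\mathbb E\|T-\nabla^jf(y)\|^2\big)^{1/2}\le C_p\Big(\frac{\sqrt d}{\tau}\Big)^{j-1}\Big(L_p\tau^p+\frac{\sqrt d\,\Delta}{\tau}\Big).$$

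*Proof.* We bound the Frobenius norm, which dominates the operator norm and does not depend on the orthonormal basis.

Let $r(z)$ be $f(y+z)$ minus its Taylor polynomial of degree $p$ at $z=0$. Then
$$|r(z)|\le L_p\|z\|^{p+1},\qquad\|\nabla r(z)\|\le L_p\|z\|^p.$$
Formula (3) differentiates every monomial of degree at most $p$ exactly. Write $w_\kappa$ for its product weights. The error in entry $\alpha$ is then $\tau^{-j}(X_\alpha+Y_\alpha)$, where
$$X_\alpha=\sum_\kappa w_\kappa\,r(\tau U\kappa),\qquad Y_\alpha=\sum_\kappa w_\kappa\,\delta(y+\tau U\kappa).$$
We have $\sum_\kappa|w_\kappa|\le C_p$, and $\|\kappa\|\le C_p$ whenever $w_\kappa\ne0$. Thus $|Y_\alpha|\le C_p\Delta$ and $|X_\alpha|\le C_pL_p\tau^{p+1}$.

The vector $U\kappa$ is uniform on the sphere of radius $\|\kappa\|$. Fact A.1 and the triangle inequality in $L^2$ give
$$\operatorname{Var}X_\alpha\le C_pL_p^2\tau^{2p+2}/d.$$
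Also, $\mathbb E\,r(\tau U\kappa)$ depends only on $\|\kappa\|$. If some $\alpha_i$ is odd, changing the sign of $\kappa_i$ changes the sign of $w_\kappa$. In that case $\mathbb EX_\alpha=0$.

If all $\alpha_i$ are even, the first index of the tensor entry must be repeated. At most $(j-1)d^{j-1}$ of the $d^j$ entries have this property, and for them we use the bound on $|X_\alpha|$. Summing over all entries gives
$$\mathbb E\|T-\nabla^jf(y)\|_F^2\le C_p\tau^{-2j}\big(d^{j-1}L_p^2\tau^{2p+2}+d^j\Delta^2\big).\qquad∎$$

### B.3 Proof of Theorem 1

The step at which each stored table was started is deterministic. Its matrix $U$ is drawn after its anchor is fixed. Thus Lemma 2 applies conditionally on the anchor, also on an adaptive path.

Put $\Phi=\Phi_p(\sqrt d\,\Delta)$. Our choice of $\tau$ gives $\Phi=L_p\tau^p=\sqrt d\,\Delta/\tau$. By (4), Lemma 1 applies with $\rho_j=W_j\nu$. Its first term is at most $C_pL_qd^{q(q+1)/2}\nu^q$.

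Let $u=d^{(q+1)/2}\nu/\tau$. By Lemma 2, the $j$-th summand in Lemma 1 has $L^2$ norm at most
$$C_p\Phi\Big(\frac{\sqrt d}{\tau}\Big)^{j-1}d^{j(j-1)/2}\nu^{j-1}=C_p\Phi\Big(\frac{d^{(j+1)/2}\nu}{\tau}\Big)^{j-1}\le C_p\Phi\,(1+u^q).$$
Consequently,
$$\mathrm{err}_k\le C_p\Big((L_q+L_p\tau^{p-q})\,d^{q(q+1)/2}\nu^q+\Phi\Big).\tag{7}$$
The condition $\sqrt d\,\Delta\le LR^2$ means $\tau\le R$, so $L_p\tau^{p-q}\le L_q$. The choice of $q$ gives the theorem. ∎

The only property of the path used in (7) is $\|x^k-y_j\|\le W_j\nu$. For $q=p$, inequality (7) involves only $L_p$ and needs no condition on $R$.

## C Proofs of the lower bounds

### C.1 The tree path

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Let $s,m\ge1$ be integers, and put*
$$n=\Big\lfloor\frac{d-1}{s}\Big\rfloor,\qquad a_l=\Big\lfloor\frac{n^l}{16sm}\Big\rfloor\quad(1\le l\le s).$$
*Assume $a_1\ge1$, $n^s\le N\le e^d$, $0<\rho\le a_s\nu$ and $A>0$. There is a $\nu$-path of $N$ steps from the origin on which every offline estimator with $mN$ exact calls has*
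$$\max_{k\le N}\mathrm{err}_k\ge c_0^s\,A\prod_{l=1}^{s-1}\theta_l,\qquad\theta_l:=\min\{1,a_l\nu/\rho\},$$
*for some function $g$ satisfying*
$$\|\nabla^jg(x)\|\le j!\,A\rho^{1-j}\quad\text{for all }x\text{ and }j\ge1.\tag{8}$$

*Proof.* Write $x=(t,z_0,\dots,z_{s-1})$ with $t\in\mathbb R$ and $z_l\in\mathbb R^n$. Any remaining coordinates are unused. The assumptions give $n\ge16sm$ and $n\ge d/(2s)$.

**The path.** A tour of depth $0$ has no steps. For $1\le l\le s-1$, a tour of depth $l$ does the following for each $i=1,\dots,n$:

1. Move $z_l$ from $0$ to $\rho\theta_le_i$ in $a_l$ equal steps.
2. Perform a tour of depth $l-1$.
3. Move $z_l$ back to $0$ in $a_l$ equal steps.

A *round* increases $t$ by $\rho$ in $a_s$ equal steps and then performs a tour of depth $s-1$. Every step has length at most $\nu$. The number of steps in a round is
$$a_s+2\sum_{l=1}^{s-1}n^{s-l}a_l\le\frac{n^s}{8m}.$$
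The path performs $B=\lfloor8mN/n^s\rfloor$ rounds and then stays in place until step $N$. We have $B\le N\le e^d$ and
$$M:=Bn^s\ge4mN.$$

For each $b\le B$ and each $I=(i_1,\dots,i_{s-1})$, the path visits the *leaf*
$$x_{b,I}=\rho\,(b,\,0,\,\theta_1e_{i_1},\dots,\theta_{s-1}e_{i_{s-1}}).$$
There are $M/n$ leaves.

**The functions.** Define the entire functions
$$\varphi(z)=z\exp\Big(-\sum_iz_i^2\Big),\qquad\chi(t)=e^{-t^2}\frac{\sin\pi t}{\pi t}.$$
The function $\chi$ equals $1$ at zero and vanishes at all other integers. Let $X_1,\dots,X_B$ be $s$-linear forms on $\mathbb R^n$ with independent standard Gaussian entries. Together they form a standard Gaussian vector $X\in\mathbb R^M$. Set
$$G(x)=\sum_{b=1}^B\chi(t-b)\,X_b[\varphi(z_0),\dots,\varphi(z_{s-1})],$$
$$g(x)=\frac{A\rho}{H}\,G(x/\rho),\qquad H=1050\cdot4^s\sqrt{sd}.$$

Call $X$ *good* if $\|X_b\|\le6\sqrt{sd}$ for every $b$. By A.3, this fails with probability at most $2e^{-d}$.

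We check (8) for good $X$. If $\|\operatorname{Im}z\|\le1$ and $a=\|\operatorname{Re}z\|$, then
$$\|\varphi(z)\|\le e\sqrt{1+a^2}\,e^{-a^2}\le e.\tag{9}$$
Hence $\|\operatorname{Re}\varphi(z)\|+\|\operatorname{Im}\varphi(z)\|\le4$. Expanding into real and imaginary parts bounds each multilinear factor in $G$ by $4^s\|X_b\|$. For $|\operatorname{Im}t|\le1$, we also have
$$\sum_b|\chi(t-b)|\le e^{\pi+1}\sum_{b\in\mathbb Z}e^{-(\operatorname{Re}t-b)^2}\le e^{\pi+1}(1+\sqrt\pi)\le175.$$
Thus $|G(x)|\le H$ whenever $\|\operatorname{Im}x\|\le1$, and A.2 gives (8).

**The information bound.** The Jacobian of $\varphi$ at zero is the identity. Therefore the $z_0$-block of the gradient at a leaf is
$$\nabla_{z_0}g(x_{b,I})=\mu\,\big((X_b)_{i,i_1,\dots,i_{s-1}}\big)_{i=1}^n,\qquad\mu=\frac AH\prod_{l=1}^{s-1}\theta_le^{-\theta_l^2}.$$
These blocks list every coordinate of $X$ exactly once. Choose one visit to each leaf, and divide the $z_0$-block of the corresponding output by $\mu$. This gives an estimate $\widehat X$ of $X$.

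Each value of $g$, wherever it is requested, is one linear measurement of $X$. There are at most $mN\le M/4$ calls. By A.4, with probability at least $1-e^{-2}-2e^{-d}\ge1/2$, the vector $X$ is good and $\|\widehat X-X\|^2>M/4$.

Hence there is a fixed good $X$ with $\mathbb E\|\widehat X-X\|^2\ge M/8$, where the expectation is now over the estimator only. One of the $M/n$ leaves contributes at least $n/8$. At that leaf,
$$\mathrm{err}_k\ge\mu\sqrt{n/8}\ge\frac{A}{4200\,s\,(4e)^s}\prod_{l=1}^{s-1}\theta_l.\qquad∎$$

Below we use the functions
$$f(x)=\frac L4\|x\|^2+g(x).\tag{10}$$
If $\|\nabla^2g\|\le L/2$, then $f$ is convex and $L$-smooth. The quadratic is known, so estimating $\nabla f$ from values of $f$ is equivalent to estimating $\nabla g$ from values of $g$.

### C.2 Proof of Theorem 2

For a scale $\rho>0$, put
$$A(\rho)=\frac{\min_{1\le j\le p}L_j\rho^j}{2(p+1)!}=\frac{L\rho\,\min\{1,\rho/R\}^{p-1}}{2(p+1)!}.$$
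If $g$ satisfies (8) with $A=A(\rho)$, then $\|\nabla^{j+1}g\|\le L_j/2$ for $1\le j\le p$. So (10) is convex and satisfies Assumption 1.

We prove the two terms separately on the same path. This suffices because their maximum is at least half their sum.

**The motion term.** Take $s=p$ and $r_l=d^l\nu/m$. If $d\ge C_pm$, then $a_1\ge1$, and
$$a_l\nu\ge\kappa r_l\quad(l\le p),\qquad\text{where }\kappa=\frac1{32p\,(2p)^p}.$$
Set $\rho_0=\min\{\max\{R,r_1\},r_p\}$ and $\rho=\kappa\rho_0\le a_p\nu$. Lemma 3 with $A=A(\rho)$ gives an error of at least $c_p$ times
$$L\rho_0\min\{1,\rho_0/R\}^{p-1}\prod_{l=1}^{p-1}\min\{1,r_l/\rho_0\}.$$
There are three cases.

- If $R\le r_1$, this expression is $Lr_1$.
- If $r_1<R\le r_p$, it is $Lr_1\prod_{l=2}^{p-1}\min\{1,r_l/R\}$.
- If $r_p<R$, it is $LR^{1-p}r_1\cdots r_p$.

In each case it equals $\Psi_p(\nu/m)$.

**The noise term.** Let $\Delta>0$, and put
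$$\eta=\sqrt{2\log(8mN)/d},\qquad\rho=\Big(\frac{\Delta}{\eta L_p}\Big)^{1/(p+1)},\qquad A=A(\rho).$$
Since $1/\eta\le\sqrt d$, we have $\rho\le R$. Hence $A=\Phi_p(\Delta/\eta)/(2(p+1)!)$ and $A\rho\eta\le\Delta$.

Draw $v$ uniformly from $\{\pm d^{-1/2}\}^d$. With $\varphi$ now acting on $\mathbb R^d$, set
$$g_v(x)=\frac{A\rho}{e}\langle v,\varphi(x/\rho)\rangle.$$
By (9) and A.2, this function satisfies (8). Its gradient at $x^0=0$ is $Av/e$. Define the noise by $\delta(x)=-g_v(x)$ where $|g_v(x)|\le\Delta$, and $\delta(x)=0$ elsewhere.

Consider the run of the estimator on the bare quadratic $L\|x\|^2/4$. Its calls and outputs are independent of $v$. Since $\|\varphi\|\le1$ on $\mathbb R^d$, Hoeffding's inequality gives
$$\mathbb P(|g_v(x)|>\Delta)\le2e^{-d\eta^2/2}=\frac1{4mN}$$
at each of its calls. With probability at least $3/4$, the run on the noisy instance (10) therefore coincides with this run.

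A fixed vector cannot be within $A/(2e)$ of both $Av/e$ and $-Av/e$. Thus the error at $k=0$ is at least $A/(2e)$ with probability at least $1/4$. For some fixed $v$ we obtain $\mathrm{err}_0\ge A/(4e)$. Finally, $m\le d\le N$ implies $\log(8mN)=O(\log N)$, which gives the stated term. ∎

### C.3 Proof of Theorem 3

**Upper bound.** Under Assumption 3, the derivative $\nabla^pf$ has Lipschitz constant at most $(p+1)!\,L/(2R^{p-1})$. By Lemma 2 with $\Delta=0$, the table errors tend to zero uniformly as $\tau\to0$. For sufficiently small $\tau$, Lemma 1 and (4) give
$$\mathrm{err}_k\le LR\,(p+1)!\,(4p)^p\,(3pd)^{p(p+1)/2}\,d^{-p\lambda}.$$
Take $p=\lceil\lambda\rceil$. Since $\log p=o(\log d)$, the logarithm to base $d$ of the factor after $LR$ is
$$(1+o(1))\frac{p^2}{2}-p\lambda=-\Big(\frac12-o(1)\Big)\lambda^2.$$
The warm-up costs at most $2(3pd)^p=d^{(1+o(1))\lambda}$ calls.

**Lower bound.** Take $s=\lceil2\lambda\rceil$, $\rho=R$ and $A=LR/4$. Define $\epsilon$ by $d^\epsilon=64s^2m$, so that $\epsilon\to0$. For large $d$, we have $a_1\ge1$ and
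$$a_l\ge\frac{(d/2s)^l}{32sm}\ge d^{(1-\epsilon)l}.$$
Hence $a_s\nu\ge R$. Also $n^s\le d^{2\lambda+1}\le N$, so Lemma 3 applies. By (8), the function (10) is convex and satisfies Assumption 3. Moreover,
$$\log_d\prod_{l<s}\theta_l\ge-\sum_{l\ge1}\big(\lambda-(1-\epsilon)l\big)_+\ge-\frac{\lambda^2}{2(1-\epsilon)}.$$
The remaining factor $c_0^s/4$ is $d^{-o(\lambda^2)}$. ∎

## D Proofs for Frank–Wolfe

For a horizon $N$, define the weights
$$\omega_k=\gamma_k\prod_{l=k+1}^{N-1}(1-\gamma_l),\qquad0\le k<N.$$

### D.1 Proof of Theorem 4

We first show that $\|x^k-y_j\|\le2W_j\gamma_kD$. If $W_j\ge(k+p+2)/2$, the right side is at least $D$, and both points lie in $Q$. Otherwise, every step since the anchor was recorded has $\gamma_l\le2\gamma_k$, and there are at most $W_j$ such steps. Now (6) follows from (7) with $q=p$ and $\nu=2\gamma_kD$.

Let $x^*$ be a minimizer over $Q$. The choice of $s^k$ gives
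$$\langle\nabla f(x^k),s^k-x^*\rangle\le D\,\|h^k-\nabla f(x^k)\|.$$
By smoothness and convexity, $F_k:=\mathbb Ef(x^k)-f^*$ satisfies
$$F_{k+1}\le(1-\gamma_k)F_k+\gamma_k\Big(D\,\mathrm{err}_k+\frac{LD^2\gamma_k}{2}\Big).\tag{11}$$

Put $a=p+1$. For $0\le k\le N$,
$$\prod_{l=k}^{N-1}(1-\gamma_l)=\frac{(k+1)\cdots(k+a)}{(N+1)\cdots(N+a)}\le\Big(\frac{k+a}{N+a}\Big)^a.$$
When we unroll (11), the coefficient of $F_0$ is therefore at most $(a/N)^a$. The same bound gives $\omega_k\le\gamma_k(\gamma_{N-1}/\gamma_k)^a$. For $0\le t\le p$, it follows that
$$\sum_{k<N}\omega_k\gamma_k^t\le N\gamma_{N-1}^{t+1}\le a\,(a/N)^t.$$
Insert (6) into (11), use $1/(k+1)\le2\gamma_k$, and apply the last inequality with $t=0,1,p$. ∎

### D.2 Proof of Proposition 1

Algorithm 3 of [1] starts from all central differences at $x^0$. At step $k$, it refreshes one uniformly random coordinate at $x^k$ and then performs (5). Take
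$$f(x)=\frac{x_1^2}{2}-bx_2,\qquad b=\frac{d}{100(N+d)},$$
$$Q=\operatorname{conv}\{e_1,\,-e_1,\,v\},\qquad v=\tfrac12e_1+e_2,\qquad x^0=e_1.$$
Since $\frac23e_2\in Q$, we have $f(x^N)-f^*\ge b(\frac23-x_2^N)$. It suffices to show that $\mathbb Ex_2^N\le1/3$.

Central differences are exact for quadratics. The stored vector is thus $(h_1,-b,0,\dots,0)$, where $h_1$ is the value of $x_1$ at the last refresh of coordinate $1$. Initially $h_1=1$. The vertex $v$ can be optimal only if $h_1/2-b\le-|h_1|$, which forces $|h_1|\le2b$.

Let $\gamma=\gamma_{N-1}$, and let $Z$ count the indices $t<N$ with $|x_1^t|\le2b$. The refreshes of coordinate $1$ split the steps into runs. The expected number of runs is at most $1+N/d$.

During a run, the chosen vertex is constant and its first coordinate has absolute value at least $1/2$. So $x_1$ moves monotonically. It moves by at least $\gamma/4$ per step while it lies in $[-2b,2b]$. Therefore
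$$\mathbb EZ\le(1+N/d)(1+16b/\gamma).$$

The coordinates sampled at steps $t,t+1,\dots$ are independent of $x^t$. Splitting according to the last refresh gives
$$\sum_{k<N}\mathbb P(s^k=v)\le\sum_{k<N}\sum_{t\le k}\mathbb P(|x_1^t|\le2b)\,\frac1d\Big(1-\frac1d\Big)^{k-t}\le\mathbb EZ.$$
For these step sizes, $\omega_k/\omega_{k+1}=(k+8d-3)/(k+8d)<1$, so $\omega_k\le\gamma$. Since $x_2^N=\sum_{k<N}\omega_k\mathbf 1\{s^k=v\}$,
$$\mathbb Ex_2^N\le(1+N/d)(\gamma+16b)\le\frac4d+0.16\le\frac13.\qquad∎$$

### D.3 Proof of Theorem 5

We use two coordinates as a clock that tells the linear oracle which vertex to return.

**The target path.** Put $\nu=D/(12N)$, $R=d^p\nu$ and $L=L_pR^{p-1}$. Apply Theorem 2 in dimension $d-2$ with $\Delta=0$. Label its path $y^N=0,y^{N+1},\dots,y^{2N}$, and set $y^k=0$ for $k<N$.

Let $\mathcal H$ be the family of hard convex functions (10) used in that proof. By (8), there is a finite $\Gamma$ such that $\|\nabla\psi(y^k)\|\le\Gamma$ for all $\psi\in\mathcal H$ and all $k$. For $k<2N$, define
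$$u_k=y^k+\frac{y^{k+1}-y^k}{\gamma_k}.$$
Then $\|u_k\|\le3N\nu=D/4$.

**The clock.** Set $t_0=\beta_0=0$ and $\alpha_0=1$. Define recursively
$$t_{k+1}=t_k+\gamma_k(\alpha_k-t_k),\qquad\alpha_{k+1}=\frac{t_{k+1}+\alpha_k}{2},$$
$$\beta_{k+1}=\beta_k+\frac{t_k+t_{k+1}}{2}(\alpha_k-\alpha_{k+1}).$$
Because $0<\gamma_k<1$, we have
$$0\le t_k<t_{k+1}<\alpha_{k+1}<\alpha_k\le1,\qquad0\le\beta_k\le1.$$
For fixed $k$, the increment of the sequence $l\mapsto t_k\alpha_l+\beta_l$ from $l$ to $l+1$ is
$$(\alpha_l-\alpha_{l+1})\Big(\frac{t_l+t_{l+1}}{2}-t_k\Big).$$
This is negative for $l<k$ and positive for $l\ge k$. Thus the sequence has its unique minimum at $l=k$. The minimum is at most $t_k\alpha_0+\beta_0<1$.

**The instance.** Write points of $\mathbb R^d$ as $(t,z,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Let $Q$ be the convex hull of
$$x^0=(0,\,D/2,\,0)\qquad\text{and}\qquad S_k=(D\alpha_k/2,\;D\beta_k/2,\;u_k),\quad k<2N.$$
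Its squared diameter is at most $3D^2/4$. For $\psi\in\mathcal H$ and $K>0$, set
$$f(t,z,y)=K\,(t^2/D+z)+\psi(y).$$
This function is convex and has a Lipschitz gradient. Since $p\ge2$, its $p$-th derivative is $L_p$-Lipschitz for every $K$.

Let $\bar x^k$ be the trajectory of (5) obtained by choosing $S_0,S_1,\dots$ in order. Its first coordinate is $Dt_k/2$ and its last block is $y^k$. Hence
$$\nabla f(\bar x^k)=\big(Kt_k,\;K,\;\nabla\psi(y^k)\big).$$
By the property of the clock, there is an $\eta>0$, independent of $K$ and $\psi$, such that
$$\langle\nabla f(\bar x^k),S-S_k\rangle\ge(K\eta-\Gamma)D$$
for every $k<2N$ and every generating point $S\ne S_k$ of $Q$, including $x^0$.

Take $K>\Gamma/\eta$. The actual run can first choose a point other than $S_k$ only if its gradient error at that step is at least $K\eta-\Gamma$. By Chebyshev's inequality, the probability that this ever happens is at most
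$$\pi_K=\frac{\sum_{k<2N}\varepsilon_k^2}{(K\eta-\Gamma)^2},$$
uniformly over $\mathcal H$.

**The reduction.** One value of $\psi$ simulates one value of $f$. We can therefore build an offline estimator for $\psi$ by simulating the FW run. For $N\le k\le2N$, it returns the last block of $h^k$ if the run has followed $\bar x^0,\dots,\bar x^k$. Otherwise it returns zero.

This estimator uses at most $mN$ calls. Its mean squared error at $y^k$ is at most $\varepsilon_k^2+\Gamma^2\pi_K$ for every $\psi\in\mathcal H$. Theorem 2, whose hard functions lie in $\mathcal H$, gives
$$\max_{N\le k\le2N}\varepsilon_k^2+\Gamma^2\pi_K\ge\Big(c_pL_p(d-2)^{p(p+1)/2}(\nu/m)^p\Big)^2.$$
Let $K\to\infty$ and substitute $\nu=D/(12N)$. ∎
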